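# On root-$n$ estimation of the conditional margins under a simplifying assumption

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under the simplifying assumption, a covariate acts on the margins of a random vector but not on its copula. The copula is then known to be estimable at the parametric rate, whereas the conditional margins are held to be confined to a slower, nonparametric rate. The second belief is shown to be false in general. Suppose that, after a smooth change of each coordinate, the responses have a smooth, positively curved, convex support with a sharp boundary. With three or more responses and enough smoothness, the whole conditional distribution function can be estimated at the rate $n^{-1/2}$, uniformly in the covariate, although neither the margins nor the copula are parametric. The estimator is asymptotically equivalent to an oracle that sees all $n$ observations at the covariate value of interest. The threshold for the smoothness in the covariate is sharp. With two responses, the same holds if and only if the support satisfies a rigidity inequality. For the copula of the uniform distribution on an ellipse, this happens exactly when Kendall's tau is a Diophantine number.

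**Keywords:** Chess billiard; Conditional distribution function; Diophantine number; Minimax rate; Simplifying assumption; Weak convergence.

## 1 Introduction

Let $Y=(Y_1,\dots,Y_d)$, $d\ge2$, be a vector of responses and let $X$ be a covariate with values in $S=[0,1]^p$. Write $H(y|x)=\Pr(Y\le y\mid X=x)$, with inequalities between vectors read coordinatewise. Suppose that the margins $F_j(\cdot|x)$ of $H(\cdot|x)$ are continuous. The *simplifying assumption* states that
$$
H(y|x)=C\{F_1(y_1|x),\dots,F_d(y_d|x)\} \tag{1.1}
$$
for a single copula $C$.

For $d=2$ and $p=1$, Portier and Segers (2018) proved that $C$ can be estimated from $n$ independent observations at the rate $n^{-1/2}$. Related results are due to Gijbels et al. (2015) and Neumeyer and Omelka (2023). The starting point of Portier and Segers is that the margins themselves can only be estimated more slowly. Indeed, for one response whose law has $s$ derivatives in $x$, the optimal rate is $n^{-s/(2s+p)}$ (Stone, 1980).

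Yet (1.1) links the conditional laws at all values of $x$, and the responses are observed together. Can the simplifying assumption bring the margins to the parametric rate as well? The answer depends on the copula.

*Example 1.1.* Let $Y=\mu(X)+Z$, where $Z$ is a nondegenerate Gaussian vector independent of $X$. Even if the law of $Z$ is known, estimating $F_j(y_j|x)$ is a Gaussian regression problem, and Stone's bound applies.

*Example 1.2.* Let $Z$ be independent of $X$ and uniform on the ellipsoid $\{z:z^\top\Sigma^{-1}z\le1\}$, where $\Sigma$ is a correlation matrix. This law belongs to the Pearson type II family, one of the basic examples for the simplifying assumption (Stöber et al., 2013). Let $Y_j=m_j(Z_j,X)$, where the $m_j$ are unknown functions of smoothness $s>p$ with positive derivative in the first argument. Suppose that they are sufficiently smooth in that argument.

We shall see that the margins can be estimated at the rate $n^{-1/2}$ whenever $d\ge3$. For $d=2$, this is possible for almost every correlation $\rho$, for instance $\rho=0.49$. At $\rho=0.5$, Stone's bound remains in force, even if the copula is known.

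The mechanism is as follows. A sharp boundary can be located very accurately. The support of one response reveals only its two extreme quantiles, but the boundary of the joint support passes through every quantile of every margin. If this boundary cannot be slid along itself by transforming the coordinates separately, then it determines how each quantile moves with $x$. All observations can then be transported to any chosen covariate value.

The closest earlier work concerns regression with one-sided errors, where the regression function can be estimated faster than at Stone's rate (Hall and Van Keilegom, 2009; Jirak et al., 2014). Drees et al. (2019) deduce that the empirical distribution function of the residuals is equivalent to that of the errors. Their conditions include the threshold $s(2-\alpha)>1$ that we find below for $p=1$. In those models the covariate only shifts the distribution, so an end point determines everything. Here it may change the shape of each margin freely.

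Without a covariate, knowledge of the copula is known to reduce the asymptotic variance of marginal estimators, at an unchanged rate (Chen et al., 2006; Segers et al., 2008). Iteration of monotone maps was used for identification by D'Haultfœuille and Février (2015). Rates governed by Diophantine approximation occur in boxcar deconvolution (Johnstone and Raimondo, 2004).

This paper makes three contributions.

1. If the support satisfies a rigidity inequality, we construct an estimator of $H$ whose error, multiplied by $n^{1/2}$, converges weakly as a process in $(y,x)$.
2. We show that rigidity is necessary and that the required smoothness in $x$ cannot be lowered, even when the copula is known.
3. We prove that every smooth convex support with positive curvature is rigid when $d\ge3$. For $d=2$, we give criteria in terms of a circle diffeomorphism, and these settle all ellipses.

Our purpose is to determine which rates are possible. The estimator is defined by a search over function classes, and we do not address its computation.

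Section 2 contains the limit theorem and the lower bounds. Section 3 describes which supports are rigid. Section 4 collects the properties of the fitted support on which the limit theorem rests. All proofs are in the appendices.

## 2 Empirical conditional distribution function

We first describe the model and the estimator (Section 2.1), then the limit theorem (Section 2.2) and its converse (Section 2.3).

### 2.1 Set-up and definitions

For $s\ge0$, let $\|f\|_s$ denote the $C^s$ norm. It is the largest of the supremum norms of the derivatives of order at most $s$ and, if $s$ is not an integer, of the $(s-\lfloor s\rfloor)$-Hölder constants of the derivatives of order $\lfloor s\rfloor$. On a cube or a smooth compact manifold, we have the standard interpolation inequality
$$
\|f\|_k\le K\|f\|_0^{1-k/l}\,\|f\|_l^{k/l},\qquad 0\le k\le l. \tag{2.1}
$$
Throughout, $K$ and $c$ are positive constants that may change from line to line. They depend only on the fixed constants of the model and on the set $\Omega$ introduced below.

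Assumption (1.1) says that increasing, $x$-dependent transformations of the responses make them jointly independent of $X$. We impose smoothness on these transformations. Fix $s>0$, an integer $t\ge\max(s,2)$, and $M\ge2$. Let $\mathcal L$ be the class of maps
$$
\Lambda(y,x)=(\Lambda_1(y_1,x),\dots,\Lambda_d(y_d,x)),\qquad (y,x)\in\mathbb R^d\times S,
$$
such that, for each $j$:

- the function $\Lambda_j(y_j,x)-y_j$ has $C^s$ norm at most $M$ on $\mathbb R\times S$;
- for each $x$, the same function has $C^t$ norm at most $M$ in $y_j$;
- $\partial\Lambda_j/\partial y_j\ge1/M$.

An *oval* is a compact convex set $\Omega\subset\mathbb R^d$ with nonempty interior whose boundary is $C^\infty$ and has positive Gauss curvature. We write $I_j$ for its projection on the $j$th axis and $\nu$ for its outer unit normal. The boundary contains no segment, and $\nu$ maps it diffeomorphically onto the unit sphere. Each coordinate has exactly two critical points on $\partial\Omega$, both nondegenerate.

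Let $\mathcal D$ be the class of functions $\Phi:\mathbb R^d\to\mathbb R$ with
$$
\|\Phi\|_t\le M,\qquad |\Phi|+|\nabla\Phi|\ge 1/M,\qquad \varnothing\ne\{\Phi\ge0\}\subset[-M,M]^d .
$$
Every oval is of the form $\{\Phi\ge0\}$ with $\Phi\in\mathcal D$, provided $M$ is large enough. Fix $b>0$ and $\alpha\in[1/2,2)$.

**(G1)** The covariate has a density bounded below by $b$ on $S$. For some $\Lambda\in\mathcal L$, the vector $Z=\Lambda(Y,X)$ is independent of $X$.

**(G2)** The vector $Z$ has a density $g$ that vanishes outside an oval $\Omega=\{\Phi\ge0\}$, with $\Phi\in\mathcal D$. In the interior of $\Omega$,
$$
b\le g(z)\,\operatorname{dist}(z,\partial\Omega)^{1-\alpha}\le 1/b .
$$

Then (1.1) holds, $C$ being the copula of $Z$, and $F_j(y_j|x)=G_j(\Lambda_j(y_j,x))$, where $G_j$ is the distribution function of $Z_j$. None of $\Lambda$, $\Omega$, $g$ and $\alpha$ is known, and $g$ need not be continuous. Example 1.2 has $\alpha=1$.

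In the interior of $I_j$, the density of $Z_j$ satisfies
$$
g_j(z_j)\asymp\operatorname{dist}(z_j,\partial I_j)^{\alpha+(d-3)/2}, \tag{2.2}
$$
and is therefore bounded. Away from the end points, (2.2) holds because the slices of $\Omega$ meet $\partial\Omega$ transversally. At a small distance $v$ from an end point, the Morse lemma makes $g_j$ comparable to $\int_{|w|^2<v}(v-|w|^2)^{\alpha-1}\,dw$, with $w\in\mathbb R^{d-1}$.

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)$, and put $Z_i=\Lambda(Y_i,X_i)$. Call a pair $(\Lambda',\Phi')\in\mathcal L\times\mathcal D$ *$\varepsilon$-tight* if the points $Z_i'=\Lambda'(Y_i,X_i)$ satisfy the following two conditions.

**(T1)** $\Phi'(Z_i')\ge-\varepsilon$ for all $i$.

**(T2)** For every $x\in S$ and every zero $z$ of $\Phi'$, there is an index $i$ with
$$
|X_i-x|\le\varepsilon^{1/s},\qquad |Z_i'-z|\le\varepsilon^{1/t},\qquad \Phi'(Z_i')\le\varepsilon .
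$$

In words, the fitted support nearly contains the data, and the data come close to every part of its boundary.

Fix a sequence that is dense in $\mathcal L\times\mathcal D$ for locally uniform convergence. Let $\hat\varepsilon_n$ be the smallest number $2^k$, $k\in\mathbb Z$, for which the sequence contains a $2^k$-tight pair, and let $(\hat\Lambda,\hat\Phi)$ be the first such pair. The smallest number exists, because every pair is tight for large $\varepsilon$, while (T2) forces the $X_i$ to form an $\varepsilon^{1/s}$-net of $S$. The estimator is
$$
\hat H_n(y|x)=\frac1n\sum_{i=1}^n\mathbf 1\{\hat\Lambda(Y_i,X_i)\le\hat\Lambda(y,x)\},
$$
with margins $\hat F_{n,j}(\cdot|x)$. It uses only the data and $(s,t,M)$.

We compare it with the oracle
$$
\hat H_n^{(or)}(y|x)=\frac1n\sum_{i=1}^n\mathbf 1\{Z_i\le\Lambda(y,x)\}.
$$
For each $x$, this is the empirical distribution function of $n$ independent draws from $H(\cdot|x)$.

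### 2.2 Asymptotic normality

A *product field* is a vector field $a(z)=(a_1(z_1),\dots,a_d(z_d))$ with $a_j:I_j\to\mathbb R$. It describes an infinitesimal change of the margins. Put $\|a\|_k=\max_j\|a_j\|_k$. The resulting displacement of the boundary is the function
$$
Na=\langle a,\nu\rangle\quad\text{on }\partial\Omega .
$$

**Definition 2.1.** An oval is *rigid* if there are $\kappa\in(0,1)$, an integer $k\ge1$ and a constant $K$ such that every $C^k$ product field satisfies
$$
\|a\|_0\le K\|Na\|_0^{\kappa}\,\|a\|_k^{1-\kappa}. \tag{2.3}
$$

**Theorem 2.2.** *Let $\Omega$ be rigid and let $0<r<\min\{1,s/(\alpha s+p)\}$. There is $t_0=t_0(\Omega,\alpha,s,p,r)$ such that, if (G1) and (G2) hold with $t\ge t_0$, then*
$$
\sup_{y\in\mathbb R^d,\,x\in S}\bigl|\hat H_n(y|x)-\hat H_n^{(or)}(y|x)\bigr|=O_{\mathbb P}(n^{-r}), \tag{2.4}
$$
*uniformly over all laws with the same $\Omega$ and the same constants.*

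*If $s(2-\alpha)>p$, one may take $r>1/2$. In that case, in $\ell^\infty(\mathbb R^d\times S)$,*
$$
n^{1/2}\{\hat H_n(y|x)-H(y|x)\}\rightsquigarrow\mathbb B\bigl(F_1(y_1|x),\dots,F_d(y_d|x)\bigr), \tag{2.5}
$$
*where $\mathbb B$ is the centered Gaussian process on $[0,1]^d$ with continuous paths and covariance $C(u\wedge v)-C(u)C(v)$.*

The proof is given in Appendix A. Under (2.5), the statistic $n^{1/2}\sup_{y_j,x}|\hat F_{n,j}(y_j|x)-F_j(y_j|x)|$ has the Kolmogorov distribution in the limit. The ordinary Kolmogorov–Smirnov band is thus asymptotically valid for all covariate values simultaneously.

### 2.3 Lower bounds

The lower bounds hold with the law of $Z$, and hence the copula, known. Let $\Omega=\{\Phi_0\ge0\}$ be any oval, where $\Phi_0$ is $C^\infty$, is constant outside a compact set, and has nonzero gradient at its zeros. Let $X$ be uniform on $S$, and let $g$ be proportional to $\Phi_0^{\alpha-1}$ in the interior of $\Omega$. For a fixed $x_0\in S$, put
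$$
\mathcal R_n(\delta)=\inf_{\tilde F}\sup_{\Lambda\in\mathcal L}\mathbb P\Bigl\{\max_j\sup_{y_j}|\tilde F_j(y_j)-F_j(y_j|x_0)|\ge\delta\Bigr\},
$$
the infimum being taken over all estimators.

**Theorem 2.3.** *For all $s$, $t$ and $M$ as above, the following statements hold.*

*(i) There is $c>0$ such that $\mathcal R_n(cn^{-s/(\alpha s+p)})\ge1/3$ for all $n$.*

*(ii) If $\Omega$ is not rigid and $r>s/(2s+p)$, then $\mathcal R_n(n^{-r})\ge1/3$ for infinitely many $n$.*

*(iii) If $Na=0$ for some nonzero $C^\infty$ product field $a$, then there is $c>0$ such that $\mathcal R_n(cn^{-s/(2s+p)})\ge1/3$ for all $n$.*

The proof is given in Appendix B. The laws just described satisfy (G1) and (G2) when $b$ is small and $M$ is large, as we suppose from now on.

**Corollary 2.4.** *If $s(2-\alpha)>p$, the conditional margins can be estimated at the rate $n^{-1/2}$, uniformly over the model and for some $t$, if and only if $\Omega$ is rigid. If $s(2-\alpha)<p$, this is impossible for every $\Omega$ and every $t$.*

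For a rigid oval, every exponent below $\min\{1/2,s/(\alpha s+p)\}$ is attainable for large $t$. For any other oval, Stone's exponent cannot be improved at all.

## 3 Rigid supports

It remains to decide which ovals satisfy (2.3). The proofs for this section are in Appendix C.

### 3.1 Three or more responses

**Theorem 3.1.** *If $d\ge3$, every oval is rigid. More precisely, $\|a\|_0\le K\|Na\|_5$ for all $C^5$ product fields.*

By (2.1), inequality (2.3) then holds with $k=t>5$ and $\kappa=1-5/t$. The proof of Theorem 2.2 gives (2.5) as soon as $t>10$ and $t(2-\alpha-p/s)>d+9$.

### 3.2 Two responses

Let $d=2$, and let $\theta\mapsto z(\theta)$, $\theta\in\mathbb R/2\pi\mathbb Z$, be a smooth regular parametrization of $\partial\Omega$. Let $\gamma_j$ exchange the two boundary points that have the same $j$th coordinate. By the Morse lemma, $\gamma_j$ is a smooth orientation-reversing involution, whose fixed points are the two critical points of $z_j(\theta)$.

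The composition
$$
\beta=\gamma_2\circ\gamma_1
$$
is the *chess billiard map*. It goes back to the work of John (1941) on the Dirichlet problem for the wave equation; see Dyatlov et al. (2021, Section 2.1). It has no fixed points. Let $\omega$ be its rotation number, the average fraction of a turn made per iteration.

A real number $\omega$ is *Diophantine* if there are $c,\mu>0$ such that $|q\omega-l|\ge cq^{-\mu}$ for all integers $q\ge1$ and $l$. The remaining numbers, the rationals and the Liouville numbers, form a Lebesgue null set.

**Theorem 3.2.** *Let $\Omega$ be an oval in the plane.*

*(i) If $\omega$ is Diophantine, then $\Omega$ is rigid.*

*(ii) If some iterate $\beta^q$ has fixed points, and $\beta^q-\mathrm{id}$ vanishes to finite order at each of them, then $\Omega$ is rigid.*

*(iii) If some iterate $\beta^q$, $q\ge1$, is the identity, then $Na=0$ for a nonzero $C^\infty$ product field. In particular, $\Omega$ is not rigid.*

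If the boundary is real-analytic, then so is $\beta$. In that case, unless $\omega$ is a Liouville number, $\Omega$ is rigid if and only if $\beta$ is not periodic. For ellipses, no exception is needed.

**Corollary 3.3.** *The ellipse $\{z_1^2-2\rho z_1z_2+z_2^2\le1-\rho^2\}$, $|\rho|<1$, is rigid if and only if $\tau=(2/\pi)\arcsin\rho$ is Diophantine. If $\tau$ is rational, Theorem 2.3(iii) applies.*

The number $\tau$ is Kendall's tau of the uniform law on the ellipse, and of every elliptically contoured density on it (Lindskog et al., 2003). For $\rho=1/2$, it equals $1/3$.

If $\rho$ is rational and different from $0$ and $\pm1/2$, then $e^{i\arccos\rho}$ is algebraic and is not a root of unity. Baker's theorem bounds a nonzero integer combination of logarithms of fixed algebraic numbers from below by a negative power of the size of the coefficients (Baker, 1975, Theorem 3.1). Applied to $i\arccos\rho$ and $i\pi$, it shows that $\tau$ is Diophantine. This proves the claims in Example 1.2.

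### 3.3 Further comments

**The role of the boundary.** The restriction $\alpha<2$ is essential. For $\alpha>2$, the calculation leading to (B.1) below gives the bound $K\ell^2$ for every product field with $\|a\|_t\le1$. Stone's lower bound then holds for every oval.

**What remains open.** We have not treated the boundary case $s(2-\alpha)=p$, and we make no claim that the value of $t_0$ is minimal. Corollary 2.4 applies to every planar oval, but Theorem 3.2 leaves rigidity undecided in two situations. These are Liouville rotation numbers, apart from ellipses, and nonperiodic maps with a periodic point of infinite-order contact.

## 4 Auxiliary results on tight pairs

Throughout this section, (G1) and (G2) hold and $(\Lambda,\Phi)$ is the true pair. The proofs are in Appendix D. Only the first result involves probability.

**Lemma 4.1.** *Let $\varepsilon_n=\{(\log n)^2/n\}^{1/\{\alpha+p/s+(d-1)/t\}}$. With probability tending to one, uniformly over the model, $(\Lambda,\Phi)$ is $\varepsilon_n$-tight and $\hat\varepsilon_n\le4\varepsilon_n$.*

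To compare the fitted pair with the true one, put
$$
T_x=\hat\Lambda(\cdot,x)\circ\Lambda(\cdot,x)^{-1},\qquad \Psi_x=\hat\Phi\circ T_x,\qquad x\in S .
$$
Each $T_x$ acts by an increasing diffeomorphism on each coordinate. The next two results are deterministic, given that all $Z_i$ lie in $\Omega$.

**Proposition 4.2.** *There are $\varepsilon_0>0$ and $K$ such that, if both pairs are $\varepsilon$-tight with $\varepsilon\le\varepsilon_0$, then $|\Psi_x(z)|\le K\varepsilon$ for all $x\in S$ and $z\in\partial\Omega$.*

**Proposition 4.3.** *Suppose in addition that (2.3) holds with $k=t$ and some $\kappa>1/2$. Then, for a possibly smaller $\varepsilon_0$,*
$$
|T_x(z)-T_{x'}(z)|\le K\varepsilon^\kappa,\qquad x,x'\in S,\ z\in\Omega .
$$

Thus $\hat\Lambda$ recovers $\Lambda$ up to a transformation that is nearly free of $x$. Such a transformation cancels in $\hat H_n$.

## Appendix A. Proof of Theorem 2.2

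**First step: the exponent in (2.3) can be taken close to one.** For $t>k$, insert the bound $\|a\|_k\le K\|a\|_0^{1-k/t}\|a\|_t^{k/t}$ into (2.3) and solve for $\|a\|_0$. This gives (2.3) with $t$ in place of $k$ and with exponent
$$
\kappa_t=\frac{\kappa}{\kappa+(1-\kappa)k/t},
$$
which tends to $1$ as $t\to\infty$. Choose $t_0$ such that, for $t\ge t_0$,
$$
\kappa_t>\frac12\qquad\text{and}\qquad \frac{\kappa_t}{\alpha+p/s+(d-1)/t}>r .
$$

**Second step: comparison with the oracle.** By Lemma 4.1, both pairs are $4\varepsilon_n$-tight with probability tending to one. The maps $T_x^{-1}$ are uniformly Lipschitz. On this event, and for large $n$, Proposition 4.3 therefore gives
$$
\max_i\sup_x|T_x^{-1}T_{X_i}(Z_i)-Z_i|\le K\varepsilon_n^{\kappa_t}\le n^{-r}.
$$
Since $T_x$ is increasing in each coordinate,
$$
\hat H_n(y|x)=\frac1n\sum_{i=1}^n\mathbf 1\{T_x^{-1}T_{X_i}(Z_i)\le\Lambda(y,x)\}.
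$$
Hence the supremum in (2.4) is at most
$$
\sum_{j=1}^d\sup_{v\in\mathbb R}\frac1n\#\{i:|Z_{ij}-v|\le n^{-r}\}.
$$
Cover $I_j$ by $O(n^r)$ intervals of length $n^{-r}$. By (2.2), the number of $Z_{ij}$ in each interval is binomial with mean at most $Kn^{1-r}$. As $r<1$, Bernstein's inequality and a union bound show that all these numbers are at most $2Kn^{1-r}$ with probability tending to one. This proves (2.4).

**Third step: the limit.** The vectors $U_i=(G_j(Z_{ij}))_{j}$ are independent with distribution function $C$. Almost surely, $\hat H_n^{(or)}(y|x)$ equals their empirical distribution function at the point $(F_j(y_j|x))_j$, for all $(y,x)$. Donsker's theorem and the continuous mapping theorem give (2.5) for the oracle. If $s(2-\alpha)>p$, then $s/(\alpha s+p)>1/2$, and (2.4) with $r>1/2$ transfers the limit to $\hat H_n$. ∎

## Appendix B. Proof of Theorem 2.3

Put $m=\alpha+(d-1)/2$. All three statements follow from one two-point bound.

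**Fact 1.** *There is $c>0$ with the following property. Let $a$ be a product field with $\|a\|_t\le1$, and put $A=\|a\|_0$ and $E=\|Na\|_0$. If $0<\lambda\le c$ and $n\lambda^{p/s}\{\lambda^2+(\lambda E)^\alpha\}\le c$, then $\mathcal R_n(c\lambda A^m)\ge1/3$.*

*Proof.* Extend each $a_j$ to a compactly supported function on $\mathbb R$ with $C^t$ norm at most $K$. The flow $\Gamma^\ell$ of $a$ acts by an increasing diffeomorphism on each coordinate. Let $\chi:\mathbb R^p\to[0,1]$ be smooth and supported in the unit ball, with $\chi(0)=1$. We compare
$$
\Lambda^{(0)}(y,x)=y\quad\text{and}\quad\Lambda^{(1)}(y,x)=\Gamma^{\ell(x)}y,\qquad \ell(x)=\lambda\chi\Bigl(\frac{x-x_0}{h}\Bigr),\quad h=(L\lambda)^{1/s}.
$$
For $h\le1$, we have $\|\ell\|_s\le K/L$. Moreover, $\Gamma^\ell y-y=\ell\int_0^1a(\Gamma^{u\ell}y)\,du$, and the integral has bounded $C^t$ norm in $(\ell,y)\in[0,1]\times\mathbb R^d$. So $\Lambda^{(1)}\in\mathcal L$ if the constant $L$ is large and $\lambda$ is small.

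*Distance between the laws.* Under $\Lambda^{(1)}$, the conditional density of $Y$ is $g_\ell=(g\circ\Gamma^\ell)\det D\Gamma^\ell$, with $\ell=\ell(x)$. The determinant is $1+O(\ell)$.

The function $\langle\nabla\Phi_0,a\rangle$ is bounded and Lipschitz, and its modulus is at most $KE$ on $\partial\Omega$. Its modulus is thus at most $K(E+|\Phi_0|)$ everywhere. By Gronwall's inequality,
$$
|\Phi_0\circ\Gamma^\ell-\Phi_0|\le K\ell|\Phi_0|+\xi,\qquad \xi=K\ell E .
$$
Take $\lambda$ so small that $K\ell\le1/4$, and distinguish three regions.

- Where $\Phi_0<-4\xi$, both $g$ and $g_\ell$ vanish.
- Where $|\Phi_0|\le4\xi$, we have $|\Phi_0\circ\Gamma^\ell|\le6\xi$. Each density gives this region mass at most $\Pr\{\Phi_0(Z)\le6\xi\}\le K\xi^\alpha$.
- Where $\Phi_0>4\xi$, the ratio $(\Phi_0\circ\Gamma^\ell)/\Phi_0$ lies in $[1/2,3/2]$. Hence $(g_\ell^{1/2}-g^{1/2})^2\le K\Phi_0^{\alpha-1}(\ell^2+\xi^2\Phi_0^{-2})$.

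Integrating and using $\alpha<2$, we obtain
$$
\int(g_\ell^{1/2}-g^{1/2})^2\le K\{\ell^2+(\ell E)^\alpha\}. \tag{B.1}
$$
The squared Hellinger distance between the two laws of the sample is therefore at most $Knh^p\{\lambda^2+(\lambda E)^\alpha\}$. For small $c$, their total variation distance is at most $1/3$.

*Distance between the targets.* Each $a_j$ is $1$-Lipschitz on $I_j$. So there are $j$ and $v\in I_j$, at distance at least $A/K$ from the end points, with $|a_j(v)|\ge A/2$. Along the flow, $|a_j|$ changes by a factor $e^{O(\ell)}$. For small $\lambda$, it follows that $\lambda A/4\le|\Gamma_j^\lambda v-v|\le2\lambda A$. By (2.2), the two values of $F_j(v|x_0)$ differ by
$$
|G_j(\Gamma_j^\lambda v)-G_j(v)|\ge\lambda A^m/K .
$$
Le Cam's two-point argument completes the proof. ∎

For (i), apply Fact 1 to $a=(1,0,\dots,0)$, with $\lambda$ a small multiple of $n^{-s/(\alpha s+p)}$. For (iii), apply it to a multiple of the given field, with $\lambda$ a small multiple of $n^{-s/(2s+p)}$.

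For (ii), choose $\eta\in(0,1)$ with $(1+\eta)s/(2s+p)<r$, and put $\kappa=\alpha\eta/(2m)$. Inequality (2.3) fails for this $\kappa$ and $k=t$. So for each integer $q\ge1$ there is a field with $\|a\|_t=1$ whose values $A_q$ and $E_q$ satisfy $A_q>qE_q^\kappa$. Put $\lambda_q=(A_q/q)^{m/\eta}$. Then
$$
\lambda_q\to0,\qquad E_q^\alpha\le\lambda_q^2,\qquad A_q^m\ge\lambda_q^\eta .
$$
Fact 1 applies with $n_q=\lfloor(c/2)\lambda_q^{-2-p/s}\rfloor\to\infty$ and gives $\mathcal R_{n_q}(c\lambda_q^{1+\eta})\ge1/3$. Finally, $c\lambda_q^{1+\eta}\ge n_q^{-r}$ for large $q$. ∎

## Appendix C. Proofs for Section 3

To prove rigidity, it suffices to find an integer $l\ge1$ such that $\|a\|_0\le K\|Na\|_l$ for all $C^l$ product fields. Indeed, (2.1) then gives (2.3) with $\kappa=1/2$ and $k=2l$.

We also use the fact that division by a simple zero costs one derivative. If $w$ is smooth and has only simple zeros on a compact interval or a circle, then
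$$
\|f\|_l\le K\|wf\|_{l+1}. \tag{C.1}
$$
This follows from the identity $F(u)/u=\int_0^1F'(vu)\,dv$, valid when $F(0)=0$.

### C.1 Proof of Theorem 3.1

**First step: a $C^1$ product field with $Na=0$ is zero.** Extend the $a_j$ to compactly supported $C^1$ functions. The flow $\Gamma^\ell$ preserves $\partial\Omega$, and hence also the interior and the exterior of $\Omega$.

Let $J(z)=\{j:a_j(z_j)\ne0\}$. As $\ell\to\pm\infty$, the point $\Gamma^\ell z$ has limits $z^\pm$. For $j\in J(z)$, the coordinates $z_j^\pm$ are the end points of the component of $\{a_j\neq0\}$ that contains $z_j$. For $j\notin J(z)$, they equal $z_j$. If $z\in\partial\Omega$, then $z^\pm\in\partial\Omega$.

Suppose that $a\ne0$, and choose $z\in\partial\Omega$ with $J(z)$ of maximal size. This set is nonempty, since $\partial\Omega$ projects onto each $I_j$. By continuity and maximality, $J$ is constant near $z$ on $\partial\Omega$. Moving $z$ slightly, we may assume that no coordinate of $\nu(z)$ vanishes.

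Suppose that some index $k$ is not in $J(z)$, and pick $j\in J(z)$. We can vary $z_k$ in a small interval and adjust $z_j$ so as to stay on $\partial\Omega$. Then $z^+$ sweeps out a segment in $\partial\Omega$, which is impossible. So $J(z)=\{1,\dots,d\}$, and $z$ is interior to the box $Q$ with opposite vertices $z^-$ and $z^+$.

Each open edge of $Q$ is an orbit of the flow. It cannot lie in $\partial\Omega$, so it lies wholly in the interior or wholly in the exterior. Call this its *type*.

A permutation $\pi$ defines a path of $d$ edges from $z^-$ to $z^+$, along which the coordinates change in the order $\pi(1),\dots,\pi(d)$. Let $z^{(L)}$ be the point whose coordinate $\pi(i)$ is $\Gamma_{\pi(i)}^{-iL}z_{\pi(i)}$, for $i=1,\dots,d$. As $L\to\infty$, the point $\Gamma^{iL}z^{(L)}$ converges to a point of the $i$th open edge of the path. For large $L$, a single orbit thus passes close to all $d$ edges. Since the interior and the exterior are open and invariant, these edges have the same type.

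Exchanging two adjacent entries of $\pi$ leaves $d-2\ge1$ edges of the path unchanged. Every edge belongs to some path, so all edges of $Q$ have the same type.

By strict convexity, $\langle z-z^-,\nu(z^-)\rangle<0$. Hence at least one edge issuing from $z^-$ enters the interior. All open edges therefore lie in the interior, and $Q\subset\Omega$ by convexity. But then $z$ is interior to $\Omega$, a contradiction.

**Second step: an a priori bound.** Put $B=\|a\|_0+\|Na\|_5$. We show that
$$
\|a\|_2\le KB. \tag{C.2}
$$
The argument uses smoothing by integration, a classical device for functional equations (Aczél, 1966). By symmetry and compactness, it suffices to bound $a_1$ near each point $v\in I_1$.

Let $v$ be interior to $I_1$. At the point of $\Omega\cap\{z_1=v\}$ that maximizes $z_2+z_d$, we have $\nu_2=\nu_d>0$. Near this point, $\partial\Omega$ is a graph $z_d=\psi(z_1,\dots,z_{d-1})$ over a box, with $\partial_2\psi\ne0$. Multiply $Na=\sum_k\nu_ka_k$ by a smooth, compactly supported function $\chi(z_2,\dots,z_{d-1})$, and integrate over these variables. With $w(z_1)=\int\chi\nu_1$, we get
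$$
w(z_1)a_1(z_1)=\int\chi\,Na-\sum_{k=2}^{d-1}\int\chi\nu_k\,a_k(z_k)-\int\chi\nu_d\,a_d(\psi).
$$
In the last integral, take $\psi$ as integration variable in place of $z_2$. Then $z_1$ no longer appears in the argument of any $a_k$ on the right. Consequently, $wa_1$ has $C^5$ norm at most $KB$ near $v$.

Since $\nu$ is a diffeomorphism onto the sphere, $\nu_1$ and its differential never vanish together. So $\nu_1$ and $\partial\nu_1/\partial z_1$ cannot both vanish identically on the slice $z_1=v$ of the box. We may thus choose $\chi$ with $(w(v),w'(v))\neq(0,0)$. By (C.1), the $C^4$ norm of $a_1$ near $v$ is at most $KB$.

Now let $v$ be an end point of $I_1$. At the corresponding point of $\partial\Omega$, we have $\nu_1=\pm1$, and each other coordinate is interior to its interval $I_k$. By the Morse lemma, there is a smooth boundary curve through this point along which $z_1=v\mp u^2$. On this curve,
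$$
f(u):=a_1(v\mp u^2)=\Bigl(Na-\sum_{k\ge2}\nu_ka_k\Bigr)\Big/\nu_1 .
$$
By the interior case, $f$ has $C^4$ norm at most $KB$ near $0$. Differentiating $a_1$ corresponds to applying $\mp(2u)^{-1}d/du$ to $f$, which costs two derivatives by (C.1). So the $C^2$ norm of $a_1$ near $v$ is at most $KB$. This proves (C.2).

**Third step: compactness.** Suppose that there are fields with $\|a^{(q)}\|_0=1$ and $\|Na^{(q)}\|_5\to0$. By (C.2) and the Arzelà–Ascoli theorem, a subsequence converges in $C^1$ to a nonzero product field with $Na=0$. This contradicts the first step. ∎

### C.2 Proof of Theorem 3.2

We use two results from one-dimensional dynamics.

**(a)** An orientation-preserving $C^\infty$ circle diffeomorphism with Diophantine rotation number is $C^\infty$-conjugate to a rotation (Herman, 1979; Yoccoz, 1984).

**(b)** Let $f$ be an increasing $C^\infty$ diffeomorphism of an open interval with exactly one fixed point, at which $f-\mathrm{id}$ vanishes to finite order. Then $f$ is the time-one map of a unique $C^\infty$ vector field on that interval. This is due to Szekeres, Kopell and Takens; see Bonatti and Eynard (2012, Corollary 2.4 and Theorem 2.5).

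**Preliminary step.** On the boundary, write $a(z(\theta))=\phi(\theta)z'(\theta)+e(\theta)\nu(\theta)$, so that $e=Na$. For a circle diffeomorphism $f$, put $f^*\phi=(\phi\circ f)/f'$.

The function $a_j(z_j)=\phi z_j'+e\nu_j$ is invariant under $\gamma_j$. Differentiating $z_j\circ\gamma_j=z_j$ gives $z_j'\circ\gamma_j=z_j'/\gamma_j'$. Therefore
$$
z_j'\,(\gamma_j^*\phi-\phi)=e\nu_j-(e\nu_j)\circ\gamma_j .
$$
The zeros of $z_j'$ are simple, so (C.1) yields
$$
\|f^*\phi-\phi\|_l\le K\mathcal E,\qquad \mathcal E:=\|e\|_{l+1}, \tag{C.3}
$$
for $f=\gamma_1$ and $f=\gamma_2$. By telescoping, (C.3) holds for every fixed composition $f$ of these maps. Since $\|a\|_0\le K(\|\phi\|_0+\|e\|_0)$, rigidity follows once we show that $\|\phi\|_0\le K\mathcal E$ for some $l$.

**Proof of (i).** By (a), we may choose the parametrization so that $\beta(\theta)=\theta+2\pi\omega$. The $q$th Fourier coefficient of $\beta^*\phi-\phi$ is $e^{2\pi iq\omega}-1$ times that of $\phi$. By (C.3), the latter has modulus at most $K\mathcal E|q|^{\mu-l}$ for $q\neq0$. For $l>\mu+1$, the function $\phi$ is thus within $K\mathcal E$ of a constant.

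At a fixed point of $\gamma_1$, we have $\gamma_1'=-1$ and hence $\gamma_1^*\phi-\phi=-2\phi$. So the constant is $O(\mathcal E)$ too.

**Proof of (ii).** The map $f=\beta^q$ has finitely many fixed points $\theta_i$, indexed cyclically. There are at least two, because $\beta$ permutes them and has no fixed point. By (b), $f$ is the time-one map of a smooth field $\xi_i$ on the arc $W_i=(\theta_{i-1},\theta_{i+1})$. This field vanishes only at $\theta_i$ and satisfies $f^*\xi_i=\xi_i$. We claim that, for $l$ large, there are numbers $c_i$ with
$$
|\phi-c_i\xi_i|\le K\mathcal E\quad\text{on any fixed compact subset of }W_i. \tag{C.4}
$$

Use the coordinate $w=\theta-\theta_i$, and write $f(w)=w+\sigma w^k+O(w^{k+1})$ with $\sigma\ne0$ and $k\ge1$. Then $\xi_i$ vanishes to order exactly $k$ at $0$. Take $l\ge2k$, and write $\phi=P+u\xi_i$, where $P$ is the Taylor polynomial of $\phi$ of degree $k-1$ and $u$ is $C^1$. We have
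$$
f^*\phi-\phi=(f^*P-P)+(u\circ f-u)\xi_i ,
$$
and the last term is $O(w^{2k})$.

For $0\le j<k$, the function $f^*w^j-w^j$ vanishes to order exactly $j+k-1$. Indeed, its leading coefficient is $(j-k)\sigma$ if $k\ge2$, and $-\sigma/(1+\sigma)$ if $k=1$. The coefficients of $P$ are thus determined, through an invertible triangular system, by the derivatives of $f^*\phi-\phi$ at $0$ of order below $2k$. By (C.3), they are $O(\mathcal E)$.

On a compact subinterval of $W_i$ containing $0$, the function $(u\circ f-u)\xi_i$ therefore has $C^{2k}$ norm at most $K\mathcal E$. As it vanishes to order $2k$ at $0$, we obtain
$$
|u(f(w))-u(w)|\le K\mathcal E|w|^k\le K\mathcal E|f(w)-w| .
$$
Either the forward or the backward orbit of $w$ converges monotonically to $0$. Summing along that orbit gives $|u(w)-u(0)|\le K\mathcal E|w|$. This proves (C.4), with $c_i=u(0)$.

Fix $\theta$ between $\theta_i$ and $\theta_{i+1}$. On the arc from $\theta$ to $f(\theta)$, we have $|c_i\xi_i-c_{i+1}\xi_{i+1}|\le K\mathcal E$. Divide by $\xi_i\xi_{i+1}$ and integrate from $\theta$ to $f(\theta)$. Both $1/\xi_i$ and $1/\xi_{i+1}$ integrate to one, so $|c_i-c_{i+1}|\le K\mathcal E$.

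Finally, $\gamma_1\circ f\circ\gamma_1=f^{-1}$. Hence $\gamma_1$ maps $\theta_1$ to some $\theta_j$ and $W_1$ onto $W_j$. By the uniqueness in (b), $\gamma_1^*\xi_j=-\xi_1$. Then (C.3) for $\gamma_1$, together with (C.4), gives $|c_1+c_j|\le K\mathcal E$. All $c_i$ are therefore $O(\mathcal E)$, and (C.4) yields $\|\phi\|_0\le K\mathcal E$.

**Proof of (iii).** The group generated by $\gamma_1$ and $\gamma_2$ is finite, and each of its elements other than the identity has at most two fixed points. Choose a small closed arc whose images under the group are pairwise disjoint, and a nonzero smooth field $\phi_0$ supported in it.

Let $\phi$ be the sum of $f^*\phi_0$ over the group. It is nonzero, satisfies $\gamma_j^*\phi=\phi$, and vanishes near the fixed points of $\gamma_1$ and $\gamma_2$. The function $\phi z_j'$ is invariant under $\gamma_j$, so it equals $a_j(z_j)$ for a smooth function $a_j$. On the boundary, $a=\phi z'$, and therefore $Na=0$. ∎

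### C.3 Proof of Corollary 3.3

Write $\rho=\cos(\pi\omega)$ with $\omega\in(0,1)$, so that $\tau=1-2\omega$. The boundary is parametrized by $z(\theta)=(\cos\theta,\cos(\theta-\pi\omega))$. Then $\gamma_1(\theta)=-\theta$ and $\gamma_2(\theta)=2\pi\omega-\theta$, so $\beta$ is the rotation by $2\pi\omega$. The Diophantine and rational cases follow from Theorem 3.2.

It remains to show that rigidity forces $\omega$ to be Diophantine. Given integers $q\ge1$ and $l$, define polynomials of degree $q+1$ by
$$
a_1(\cos\theta)=\sin\theta\,\sin q\theta,\qquad a_2=(-1)^la_1 .
$$
The mean square of $\sin\theta\sin q\theta$ is at least $1/4$, so $\|a\|_0\ge1/2$. Markov's inequality for polynomials gives $\|a\|_k\le(q+1)^{2k}$.

The normal is parallel to $(-\sin(\theta-\pi\omega),\sin\theta)$, a vector whose length is bounded away from zero. Hence
$$
|Na|\le K\bigl|(-1)^l\sin q(\theta-\pi\omega)-\sin q\theta\bigr|\le K|q\omega-l| .
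$$
Inequality (2.3) now gives $|q\omega-l|\ge cq^{-2k(1-\kappa)/\kappa}$. ∎

## Appendix D. Proofs of the auxiliary results

### D.1 Proof of Lemma 4.1

Put $h=\varepsilon_n^{1/s}$ and $\delta=\varepsilon_n^{1/t}$. Take an $h/2$-net of $S$ and a $\delta/2$-net of $\partial\Omega$, with at most $Kn$ pairs $(x,z)$ in all. By (G1) and (G2), for each pair and for large $n$,
$$
\Pr\{|X-x|\le h/2,\ |Z-z|\le\delta/2,\ \Phi(Z)\le\varepsilon_n\}\ge c\,h^p\delta^{d-1}\varepsilon_n^\alpha=c(\log n)^2/n .
$$
The probability that one of these sets contains no observation is at most $Kn\exp\{-c(\log n)^2\}$. Outside this event, the true pair satisfies (T2). It satisfies (T1) almost surely.

If a pair is $\varepsilon$-tight, then every pair close enough to it is $2\varepsilon$-tight. Indeed, the sample is finite, and the zeros of a nearby function lie in $[-M,M]^d$, close to the original zeros. So the dense sequence contains a $2\varepsilon_n$-tight pair, and $\hat\varepsilon_n\le4\varepsilon_n$. ∎

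### D.2 Proof of Proposition 4.2

Put $h=\varepsilon^{1/s}$ and $\delta=\varepsilon^{1/t}$, and note that $\varepsilon\le\delta^2$. The chain rule and the inverse function theorem give the following bounds.

- For fixed $x$, the functions $T_x-\mathrm{id}$, $T_x^{-1}-\mathrm{id}$ and $\Psi_x$ have $C^t$ norm at most $K$.
- For fixed $z$, the functions $x\mapsto T_x(z)-z$ and $x\mapsto\Psi_x(z)$ have $C^s$ norm at most $K$.
- Everywhere, $|\Psi_x|+|\nabla\Psi_x|\ge1/K$.

In particular, $|x-x'|\le h$ implies $|T_x-T_{x'}|\le Kh^{\min(s,1)}\le K\delta$. Tightness of the fitted pair therefore has the following consequence: if $\Psi_x(w)=0$, there is an index $k$ with
$$
|X_k-x|\le h,\qquad|Z_k-w|\le K_1\delta,\qquad|\Psi_{X_k}(Z_k)|\le\varepsilon, \tag{D.1}
$$
where $K_1$ is a constant. All zeros of $\Psi_x$ thus lie within $K_1\delta$ of the convex set $\Omega$. The compact set $\{\Psi_x\ge0\}$ is contained in the convex hull of its boundary, so
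$$
\Psi_x(w)<0\quad\text{whenever }\operatorname{dist}(w,\Omega)>K_1\delta. \tag{D.2}
$$

**First step: $\Psi$ is small on a net.** Fix $(x,z)\in S\times\partial\Omega$. We find $(\tilde x,\tilde z)\in S\times\partial\Omega$ with
$$
|\tilde x-x|\le2h,\qquad|\tilde z-z|\le K\delta,\qquad|\Psi_{\tilde x}(\tilde z)|\le K\varepsilon. \tag{D.3}
$$

By (T2) for the true pair, there is $i$ with $|X_i-x|\le h$, $|Z_i-z|\le\delta$ and $0\le\Phi(Z_i)\le\varepsilon$. So $Z_i$ is within $K\varepsilon$ of some $z'\in\partial\Omega$. By (T1) for the fitted pair, $\Psi_{X_i}(z')\ge-K\varepsilon$. If $\Psi_{X_i}(z')\le\varepsilon$, then $(X_i,z')$ satisfies (D.3).

Otherwise, by (D.2), $\Psi_{X_i}$ has a zero $w$ on the outer normal at $z'$, within $K_1\delta$ of $z'$. Let $k$ be given by (D.1) for $(X_i,w)$, and let $z''$ be a point of $\partial\Omega$ nearest to $Z_k$. Then $z''=Z_k+\varrho\nu$, where $\nu=\nu(z'')$ and $0\le\varrho\le K\delta$. The vector $v=\nabla\Psi_{X_k}(Z_k)$ has length at least $1/K$.

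We claim that $\langle v,\nu\rangle<-|v|/2$. If not, the vector $u=\nu+v/|v|$ satisfies $\langle u,\nu\rangle\ge1/2$ and $\langle u,v\rangle\ge|v|/2$. For a large constant $L$, the point $Z_k+L\delta u$ is then at distance at least $L\delta/2-\varrho>K_1\delta$ from $\Omega$. Yet, for small $\varepsilon$,
$$
\Psi_{X_k}(Z_k+L\delta u)\ge-\varepsilon+L\delta|v|/2-KL^2\delta^2>0,
$$
contrary to (D.2).

It follows that $\Psi_{X_k}$ decreases along the segment from $Z_k$ to $z''$, so $\Psi_{X_k}(z'')\le\varepsilon$. Join $(X_i,z')$ to $(X_k,z'')$ by a shortest path in $S\times\partial\Omega$. At some point of this path, $\Psi$ equals $\varepsilon$. That point satisfies (D.3).

**Second step: from the net to the whole boundary.** This is a sampling inequality of the kind studied by Narcowich et al. (2005). Let $B$ be the maximum of $|\Psi_x(z)|$ over $S\times\partial\Omega$, and put $\bar s=\max(s,1)$.

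By (2.1), the restriction of $\Psi_x$ to $\partial\Omega$ has Lipschitz constant at most $KB^{1-1/t}$. If $s\ge1$ and $z\in\partial\Omega$, the function $x\mapsto\Psi_x(z)$ likewise has Lipschitz constant at most $KB^{1-1/s}$. If $s<1$, it varies by at most $K\varepsilon$ over a distance $2h$. Applying (D.3) at a point where $B$ is attained, we get
$$
B\le K\bigl(\varepsilon+\varepsilon^{1/\bar s}B^{1-1/\bar s}+\varepsilon^{1/t}B^{1-1/t}\bigr).
$$
Whichever of the three terms is largest, this implies $B\le K\varepsilon$. ∎

### D.3 Proof of Proposition 4.3

Take $0\in S$ as reference point and put $a_x=T_0^{-1}\circ T_x-\mathrm{id}$. This is a product field with $\|a_x\|_t\le K$. The function $A(x)=\|a_x\|_0$ is continuous on $S$, and $A(0)=0$.

We have $\Psi_x(z)=\Psi_0(z+a_x(z))$. By Proposition 4.2 and Taylor's formula,
$$
|\langle\nabla\Psi_0,a_x\rangle|\le K\{\varepsilon+A(x)^2\}\quad\text{on }\partial\Omega .
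$$
By Proposition 4.2 and (2.1), the tangential part of $\nabla\Psi_0$ has length at most $K\varepsilon^{1/2}$. Its normal part therefore has length at least $1/K$. Since $2\varepsilon^{1/2}A\le\varepsilon+A^2$, we obtain
$$
\|Na_x\|_0\le K\{\varepsilon+A(x)^2\}.
$$

Inequality (2.3) now gives $A(x)\le K_2\{\varepsilon^\kappa+A(x)^{2\kappa}\}$ for a constant $K_2$. As $2\kappa>1$, every $x$ satisfies
$$
A(x)\le2K_2\varepsilon^\kappa\qquad\text{or}\qquad A(x)\ge(2K_2)^{-1/(2\kappa-1)} .
$$
For small $\varepsilon$, these two ranges are disjoint. Since $S$ is connected and $A(0)=0$, the first alternative holds throughout $S$. Finally, $T_0$ is Lipschitz, so $|T_x(z)-T_0(z)|\le KA(x)\le K\varepsilon^\kappa$ for all $z\in\Omega$. ∎
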